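# Multi-view Subspace Learning with a Prescribed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view subspace learning departs from principal component analysis (PCA) by constraining how much of a basis vector may lie in each view. For two views, White, Yu, Zhang and Schuurmans solved such a problem globally by leaving the latent dimension free. In this paper we ask which constraints remain tractable when the dimension is prescribed, and we give a complete answer for the squared loss. Fix any number of views and any compact constraint on the view norms of a basis vector, with no assumption of convexity or smoothness. If the constraint amounts to running PCA on disjoint groups of views, training has a closed form solution. In every other case, the optimal value is NP-hard to approximate within some constant factor.

## 1 Introduction

A low dimensional representation is often required to have a particular size. With a single view this causes no difficulty. The Eckart–Young theorem [2] gives the best representation of every dimension, and the solution remains explicit when a trace norm regularizer is added [3]. With several views, one would also like to control how the views share each latent factor. Proposals include bounding each view of a basis vector separately [1], encouraging a factor to use few views [4], and distinguishing shared, partially shared and private factors [5, 6].

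White et al. [1] introduce multi-view subspace learning as the search for a representation of dimension $k$. Following the convex approach to matrix factorization [7, 8], they then let a regularizer determine $k$, and show that separate bounds on two views reduce to a reweighted trace norm. Thus one can efficiently have either a prescribed dimension or separate constraints. It is natural to ask whether one can have both, perhaps after choosing the constraint more carefully.

In this paper we classify all compact constraints on view norms. Unless P = NP, the only tractable ones partition the views into groups and treat each group as a single view. For all the others there is not even a polynomial time approximation scheme (Theorem 8). To our knowledge, neither the classification nor its special case for the constraint of [1] has appeared before.

The main difficulty is that a general constraint offers no formula for the regularizer it induces. We show that every constraint outside the tractable family produces, on suitable data, a concave spectral cost that is not affine. We then prove that every such cost makes the choice of a subspace hard.

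**Notation:** We write $A'$ for the transpose, $\langle A,B\rangle=\operatorname{tr}(A'B)$ and $[A,B]=AB-BA$. The Euclidean, Frobenius, trace and spectral norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm sp}$. An *isometry* is a matrix with orthonormal columns, a *projector* is an orthogonal projection matrix, and a *reflection* is a symmetric orthogonal matrix. Scalar functions act on symmetric matrices through their eigenvalues. All $O(\cdot)$ and $o(\cdot)$ estimates are uniform in the dimensions and the input. They may depend on the constraint and on parameters already fixed.

## 2 Background

Let the data matrix $Z$ stack $K$ views $Z_j\in\mathbb R^{n_j\times t}$. A basis vector $\mathbf c$ has corresponding parts $\mathbf c^1,\dots,\mathbf c^K$, and its *profile* is
$$\mathbf p(\mathbf c)=(\|\mathbf c^1\|_2^2,\dots,\|\mathbf c^K\|_2^2).$$
Fix a nonempty compact set $\mathcal S\subset\mathbb R_+^K$ and $\alpha>0$. Let $C$ have columns $\mathbf c_1,\dots,\mathbf c_k$ and let $H$ have rows $\mathbf h_1',\dots,\mathbf h_k'$. The training problem is
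$$F_{\mathcal S}(Z,k)=\min_{C,H}\ \tfrac12\|Z-CH\|_F^2+\alpha\|H\|_{2,1}\quad\text{s.t. }\mathbf p(\mathbf c_i)\in\mathcal S\text{ for all }i, \tag{1}$$
where $\|H\|_{2,1}=\sum_i\|\mathbf h_i\|_2$. The input consists of $Z$, its division into views, and $k$. Problem (3) of [1], with squared loss and $k$ columns, is the case $\mathcal S=[0,\beta^2]\times[0,\gamma^2]$.

The answer depends only on the compact set
$$\mathcal D=\{\mathbf p\ge0:\ \mathbf p\le\mathbf q\text{ for some }\mathbf q\in\mathcal S\}.$$
For a nonempty set $J$ of views, let $\mathcal D_J$ consist of the points of $\mathcal D$ supported within $J$. Call $J$ *shareable* if some point of $\mathcal D$ has support exactly $J$. Nonempty subsets of shareable sets are shareable. Call $J$ *round*, with radius $\beta>0$, if $\mathcal D_J$ consists of all profiles supported within $J$ that satisfy $\sum_jp_j\le\beta^2$.

We say that $\mathcal S$ is **separable** if its maximal shareable sets are round and pairwise disjoint. For these constraints the classical single-view solution [2, 3] applies.

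**Proposition 1.** *Let $\mathcal S$ be separable, with maximal shareable sets $J_l$ of radii $\beta_l$, and let $Z_{J_l}$ stack the views in $J_l$. Then $2F_{\mathcal S}(Z,k)$ equals $\|Z\|_F^2$ minus the sum of the $k$ largest numbers $(\sigma_i(Z_{J_l})-\alpha/\beta_l)_+^2$, where the singular values $\sigma_i$ are padded with zeros.*

*Proof.* Each nonzero feasible column belongs to one group. If group $l$ receives $k_l$ columns, its reconstruction $Y$ has rank at most $k_l$ and incurs a penalty of at least $(\alpha/\beta_l)\|Y\|_{\rm tr}$. An SVD attains this penalty, because profiles of total $\beta_l^2$ within $J_l$ are maximal in $\mathcal D$ and hence lie in $\mathcal S$. By von Neumann's trace inequality, the best $Y$ soft-thresholds the top $k_l$ singular values. Optimizing the allocation $(k_l)$ gives the formula. ∎

The rest of the paper proves the converse.

## 3 Reformulation

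We first identify the ways in which separability can fail. For shareable $J$, define the gauge
$$\phi(\mathbf p)=\min\{r\ge0:\mathbf p\in r\mathcal D_J\},\qquad \mathbf p\in\mathbb R_+^J.$$
It is finite, positive away from zero, homogeneous and coordinatewise nondecreasing. Moreover $\mathcal D_J=\{\phi\le1\}$.

**Lemma 2.** *If $\mathcal S$ is not separable, some set $J$ of views has one of the following properties.*

- ***Uneven cost.*** *$J$ is shareable, and $\phi$ is not constant on the relatively open probability simplex of $\mathbb R^J$.*
- ***Discount.*** *$J=J_0\sqcup\{a\}$, where $J_0$ is round with radius $\beta_0$. For some $0<\beta<\beta_0$, a profile with support exactly $J$ lies in $\mathcal D$ if and only if its total is at most $\beta^2$.*
- ***Overlap.*** *$J=J_0\sqcup\{a,b\}$ with $J_0\ne\emptyset$. Both $J_0\cup\{a\}$ and $J_0\cup\{b\}$ are shareable, but $J$ is not. All shareable subsets of $J$ are round with the same radius $\beta$.*

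*Proof.* Suppose some shareable set is not round, and take a minimal one, $J$. Then $|J|\ge2$. If its cost is not uneven, $\phi$ equals a constant $\beta^{-2}$ on the open simplex. By closedness, $\mathcal D_J$ contains all profiles within $J$ of total at most $\beta^2$. Since $J$ is not round, $\mathcal D_J$ also contains a profile of larger total, which must vanish on some view $a$. By minimality $J\setminus\{a\}$ is round, and we have a discount.

Otherwise all shareable sets are round, so two maximal ones intersect. Among intersecting shareable sets $J_1,J_2$ whose union is not shareable, choose a pair with smallest symmetric difference. Suppose $|J_2\setminus J_1|\ge2$, and pick $b\in J_2\setminus J_1$. If $J_1\cup\{b\}$ is shareable, it can replace $J_1$. If not, $(J_1\cap J_2)\cup\{b\}$ can replace $J_2$. Both replacements contradict minimality. Hence $J_2\setminus J_1$, and likewise $J_1\setminus J_2$, is a singleton. Intersecting round sets have equal radii, so $J_1\cup J_2$ is an overlap. ∎

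An uneven cost can be irregular. The next lemma supplies a concave minorant that is accurate at the points we will need.

**Lemma 3.** *Let $f$ be positive, Lipschitz and nonconstant on a compact interval. After restricting to a subinterval and rescaling it to $[0,1]$, there is a positive, concave, non-affine Lipschitz function $\psi$ such that $\psi^2$ is concave, $\psi^2\le f$, and one of the following holds:*

1. *$f-\psi^2$ has value zero and one-sided derivative zero at both endpoints.*
2. *$\psi^2$ is affine, and $f-\psi^2$ has value and derivative zero at $s_*=\psi(0)/(\psi(0)+\psi(1))$.*

(See Appendix A for the proof.) Now let $\boldsymbol\lambda$ be an affine map from $[0,1]$ into the probability simplex of $\mathbb R^K$. For $\mathbf s\in[0,1]^k$, put $T=\operatorname{diag}(\mathbf s)$, and let $Q(\mathbf s)$ be the isometry whose $j$th view is $Q_j=\lambda_j(T)^{1/2}$. On these matrices, all three failures of separability have the same effect.

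**Proposition 4.** *Suppose $\mathcal S$ is not separable. There are a positive, concave, non-affine Lipschitz function $\psi$ on $[0,1]$ and, for each sufficiently small $\alpha$, a map $\boldsymbol\lambda$ with the following properties.*

*(a) For all $k$ and $\mathbf s$,*
$$F_{\mathcal D}(Q(\mathbf s),k)\ge\alpha\sum_i\psi(s_i)-O(\alpha^{5/4}k).$$

*(b) Suppose half of the $s_i$ lie within $\rho$ of $0$ and half lie within $\rho$ of $1$. Then some $\mathcal D$-feasible pair with all $\|\mathbf h_i\|_2=O(1)$ has objective at most*
$$\alpha\Big(\sum_i\psi(s_i)+o(\rho)k\Big)$$
*on $Q(\mathbf s)$. Here $\rho\to0$, and the estimate is uniform in $\alpha$.*

*Proof.* Take $J$ from Lemma 2 and set $\lambda_j=0$ outside $J$. Zeroing those views of $C$ preserves $\mathcal D$-feasibility and cannot increase the loss, so we discard them. Write $Q=Q(\mathbf s)$, and let $C_j$ be the $j$th view of $C$.

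For (a), it suffices to consider pairs with objective at most $\alpha\sum_i\psi(s_i)$. These satisfy
$$\|Q-CH\|_F^2=O(\alpha k). \tag{2}$$
We record two estimates. If $k_j$ columns of $C$ vanish on view $j$, then $C_jH$ has rank at most $k-k_j$, so
$$\|Q_j-C_jH\|_F^2\ge\text{the sum of the $k_j$ smallest numbers }\lambda_j(s_i). \tag{3}$$
Also, for any index set $\mathcal I$, the matrix $Q-\sum_{i\in\mathcal I}\mathbf c_i\mathbf h_i'$ preserves lengths on a subspace of dimension $k-|\mathcal I|$. Its trace norm is therefore at least $k-|\mathcal I|$. By (2) and the triangle inequality,
$$\sum_{i\notin\mathcal I}\|\mathbf c_i\|_2\|\mathbf h_i\|_2\ge k-|\mathcal I|-O(\sqrt\alpha\,k). \tag{4}$$

**Overlap.** Set
$$\lambda_a(s)=2\alpha s,\qquad\lambda_b(s)=2\alpha(1-s),\qquad\psi(s)=1/\beta+\min(s,1-s),$$
and divide the remaining mass equally over $J_0$. Every column vanishes on some view in $J$. By (3), twice the loss is at least the sum of the $k$ smallest numbers among all $\lambda_j(s_i)$, $j\in J$. For small $\alpha$ this sum is $2\alpha\sum_i\min(s_i,1-s_i)$. All columns have norm at most $\beta$, so (4) gives $\|H\|_{2,1}\ge k/\beta-O(\sqrt\alpha\,k)$. This proves (a).

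For (b), zero the weaker of views $a,b$ in each column of $\beta Q$, and take $H=I/\beta$.

**Discount.** Put $\zeta=1/\beta-1/\beta_0$. Set
$$\lambda_a(s)=4\alpha\zeta s,\qquad\psi(s)=1/\beta_0+\zeta\min(2s,1),$$
and divide the remaining mass equally over $J_0$. Let $\mathcal I_0$ index the columns that vanish on $a$. Let $\mathcal I_1$ index the other columns that vanish on some view of $J_0$. Write $k_0,k_1$ for the sizes of these sets, and $m$ for the sum of the $k_0$ smallest $s_i$. By (3), for small $\alpha$ the loss is at least $2\alpha\zeta m+k_1/(4K)$.

Columns in $\mathcal I_0$ have norm at most $\beta_0$, and those outside $\mathcal I_0\cup\mathcal I_1$ have norm at most $\beta$. Applying (4) to $\mathcal I_1$ and to $\mathcal I_0\cup\mathcal I_1$ gives
$$\|H\|_{2,1}\ge\frac{k-k_1}{\beta_0}+\zeta(k-k_0-k_1)-O(\sqrt\alpha\,k).$$
In the resulting bound on the objective, $k_1$ has coefficient $1/(4K)-\alpha/\beta$, which is nonnegative for small $\alpha$. Since $2m+k-k_0\ge\sum_i\min(2s_i,1)$, we obtain (a).

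For (b), treat the columns of $Q$ separately. If $s_i\le1/2$, zero view $a$ and scale by $\beta_0$. Otherwise scale by $\beta$. Let $H$ be the diagonal matrix of inverse scales.

**Uneven cost.** Choose a closed segment in the open simplex on which $\phi$ is not constant. Since $\mathbf p\le(1+r)\mathbf q$ implies $\phi(\mathbf p)\le(1+r)\phi(\mathbf q)$, the gauge is Lipschitz on this segment. Lemma 3 supplies a subsegment $\boldsymbol\lambda$ and a function $\psi$ for $f=\phi\circ\boldsymbol\lambda$. Neither depends on $\alpha$. For $\mathbf y\ne0$, Jensen's inequality for $\psi^2$ yields
$$\phi(\mathbf p(Q\mathbf y))=\|\mathbf y\|_2^2\,f\!\left(\frac{\mathbf y'T\mathbf y}{\|\mathbf y\|_2^2}\right)\ge\|\psi(T)\mathbf y\|_2^2. \tag{5}$$

The columns of $C$ need not lie in the range of $Q$. To apply (5), we first remove a few directions. Let $P$ project onto the range of $C$, and put $E=(I-QQ')P$. Since $\operatorname{rank}P\le k$,
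$$\|E\|_F^2\le k-\|PQ\|_F^2=\|(I-P)Q\|_F^2\le\|Q-CH\|_F^2=O(\alpha k).$$
Let $\delta=\alpha^{1/4}$. An SVD splits $E=E_1+E_2$ with $\|E_1\|_{\rm sp}\le\delta$ and $\operatorname{rank}E_2=O(\delta^2k)$.

Round the diagonal of $T$ down to multiples of $\delta$, obtaining $\tilde T$. The smallest $\tilde T$-invariant subspace of $\mathbb R^k$ containing the ranges of all view blocks of $E_2$ has dimension $O(\delta k)$, because $\tilde T$ has $O(1/\delta)$ distinct eigenvalues. Let $P_0$ project onto its orthogonal complement. Then $P_0$ annihilates those blocks and commutes with $\tilde T$. In particular, $\|[P_0,Q_j]\|_{\rm sp}=O(\delta)$.

Put $\mathbf y_i=P_0Q'\mathbf c_i$. From $\mathbf c_i=QQ'\mathbf c_i+E\mathbf c_i$ and $\|\mathbf c_i\|_2=O(1)$, we get
$$\|\mathbf c_i^j\|_2\ge\|P_0\mathbf c_i^j\|_2\ge\|Q_j\mathbf y_i\|_2-O(\delta).$$
If $\|\psi(T)\mathbf y_i\|_2>1$, every $\|Q_j\mathbf y_i\|_2$ is bounded below by a positive constant. In that case $\mathbf p(\mathbf c_i)\ge(1-O(\delta))\mathbf p(Q\mathbf y_i)$. Monotonicity of $\phi$, the bound $\phi(\mathbf p(\mathbf c_i))\le1$ and (5) therefore show that $\|\psi(T)\mathbf y_i\|_2\le1+O(\delta)$ for all $i$. Hence
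$$\begin{aligned}(1+O(\delta))\|H\|_{2,1}&\ge\operatorname{tr}(\psi(T)P_0Q'CH)\\&\ge\operatorname{tr}(\psi(T)P_0)-O(\sqrt\alpha\,k)\ \ge\ \sum_i\psi(s_i)-O(\delta k).\end{aligned}$$
This proves (a).

For (b) in case 1 of Lemma 3, take $C=Qf(T)^{-1/2}$ and $H=f(T)^{1/2}$.

In case 2, put $\Lambda=\psi(T)$ and
$$\bar s=\operatorname{tr}(T\Lambda^{-1})/\operatorname{tr}\Lambda^{-1}=s_*+O(\rho).$$
The symmetric matrix $(T-\bar sI)\Lambda^{-1}$ has trace zero, so it has zero diagonal in some orthonormal basis $(\mathbf o_i)$. This standard fact (cf. [9]) follows by choosing a unit vector on which the form vanishes and recursing on its orthogonal complement.

With $\mathbf x_i=\Lambda^{-1/2}\mathbf o_i$, the vector $Q\mathbf x_i$ has profile $\|\mathbf x_i\|_2^2\boldsymbol\lambda(\bar s)$. Thus
$$\mathbf c_i=\frac{Q\mathbf x_i}{\sqrt{f(\bar s)}\,\|\mathbf x_i\|_2},\qquad\mathbf h_i=\sqrt{f(\bar s)}\,\|\mathbf x_i\|_2\,\Lambda^{1/2}\mathbf o_i$$
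is a feasible pair with $CH=Q$ and bounded rows. As $\psi^2$ is affine, $\psi(\bar s)^2\operatorname{tr}\Lambda^{-1}=\operatorname{tr}\Lambda$. Cauchy–Schwarz now gives
$$\|H\|_{2,1}\le\sqrt{f(\bar s)\operatorname{tr}\Lambda^{-1}\operatorname{tr}\Lambda}=\frac{\sqrt{f(\bar s)}}{\psi(\bar s)}\operatorname{tr}\Lambda=(1+o(\rho))\sum_i\psi(s_i).\qquad∎$$

## 4 Hardness of Training

We reduce from bounded degree MAX-CUT. There are constants $\kappa_1>\kappa_0>0$ for which the following problem is NP-hard [10]: given a simple graph of maximum degree three on $v$ vertices, distinguish a maximum cut of at least $\kappa_1v$ (YES) from one of at most $\kappa_0v$ (NO).

The first step replaces cuts by projectors. For $k$ divisible by six, let $\Sigma=\operatorname{diag}(1,\dots,6)\otimes I_{k/6}$. Given a skew-symmetric $k\times k$ matrix $B$ and $\varepsilon>0$, define
$$g(P_1,P_2)=2\varepsilon\langle B,\Delta\rangle-\|\Delta\|_F^2,\qquad\Delta=P_1\Sigma-\Sigma P_2. \tag{6}$$

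**Lemma 5.** *There are constants $\varepsilon>0$ and $g_1>g_0$, and a polynomial time construction of $k\ge v$ and $B$ from the graph, with the following properties. Each row of $B$ has $O(1)$ nonzero entries, all bounded integers. In a YES instance, some projector $P$ of rank $k/2$ has $g(P,P)\ge g_1k$. In a NO instance, all pairs of projectors have $g(P_1,P_2)\le g_0k$.*

(See Appendix B for the proof.) The second step transfers this gap to an arbitrary concave spectral cost. Let $\Pi=\operatorname{diag}(I_k,0_k)$. For a symmetric $2k\times2k$ matrix $M$ and a $2k\times k$ isometry $V$, define
$$\Phi(V)=\operatorname{tr}\psi(V'\Pi V)-\operatorname{tr}(V'MV).$$

**Proposition 6.** *Let $\psi$ be concave, non-affine and Lipschitz on $[0,1]$. There is $\mu>0$ such that, for each sufficiently small $\theta>0$, one can choose a constant $\tau$ and construct $M$ from the graph so that:*

- *In a YES instance, some $V$ has $\Phi(V)\le\tau k$. Half of the eigenvalues of this $V'\Pi V$ are within $O(\theta^2)$ of $0$, and half are within $O(\theta^2)$ of $1$.*
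- *In a NO instance, every $V$ has $\Phi(V)\ge(\tau+\mu\theta^2)k$.*

*Moreover, $\|M\|_{\rm sp}=O(1)$, and $M$ has $O(k)$ nonzero entries, taken from a finite set independent of the graph.*

*Proof.* An affine term in $\psi$ can be absorbed by shifting $\tau$ and adding a multiple of $\Pi$ to $M$. So assume $\psi(0)=\psi(1)=0$. Concavity gives $\psi(s)\ge2\psi(\frac12)\min(s,1-s)$, with $\psi(\frac12)>0$. Write the one-sided derivatives at $0$ and $1$ as $1/w_0$ and $-1/w_1$, where $0<w_0,w_1<\infty$. Put $w=(w_0+w_1)/2$ and
$$L=(w_0-w)\Sigma^2+w\varepsilon[B,\Sigma],\qquad M=\begin{bmatrix}\theta^2L&\theta\Sigma\\ \theta\Sigma&-\theta^2L\end{bmatrix}.$$

By the CS decomposition, after an orthogonal transformation on the right, the columns of $V$ have the form $(\sqrt{s_i}\,\mathbf x_i;\ \sqrt{1-s_i}\,\mathbf y_i)$. Here $(\mathbf x_i)$ and $(\mathbf y_i)$ are orthonormal bases of $\mathbb R^k$. Conversely, any two such bases and any $s_i\in[0,1]$ give an isometry with $V'\Pi V=\operatorname{diag}(\mathbf s)$. With $a_i=\mathbf x_i'\Sigma\mathbf y_i$, column $i$ contributes
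$$2\theta\sqrt{s_i(1-s_i)}\,a_i+\theta^2\big(s_i\,\mathbf x_i'L\mathbf x_i-(1-s_i)\,\mathbf y_i'L\mathbf y_i\big)-\psi(s_i) \tag{7}$$
to $-\Phi(V)$. When maximizing, we may change the sign of $\mathbf y_i$ to make $a_i\ge0$.

Comparison with $s_i=0$, using the lower bound on $\psi$, shows that a maximizer of (7) has $\min(s_i,1-s_i)=O(\theta^2)$. Substitute $1-s_i=\theta^2r^2$ or $s_i=\theta^2r^2$, and maximize the resulting quadratic in $r$. The maximum of (7) is
$$\theta^2\max\{w_1a_i^2+\mathbf x_i'L\mathbf x_i,\ \ w_0a_i^2-\mathbf y_i'L\mathbf y_i\}+o(\theta^2). \tag{8}$$
The two alternatives are attained, up to $o(\theta^2)$, at $1-s_i=(\theta w_1a_i)^2$ and at $s_i=(\theta w_0a_i)^2$. The errors are uniform because $\Sigma$ and $L$ have bounded spectral norm.

Let $P_1$ and $P_2$ project onto the spans of the $\mathbf x_i$ and of the $\mathbf y_i$ for which the first alternative is selected. The selected alternatives sum to at most
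$$w_1\|P_1\Sigma P_2\|_F^2+w_0\|(I-P_1)\Sigma(I-P_2)\|_F^2+\operatorname{tr}((P_1+P_2-I)L). \tag{9}$$
Expanding (9) with the identities
$$2\|P_1\Sigma P_2\|_F^2=\operatorname{tr}((P_1+P_2)\Sigma^2)-\|\Delta\|_F^2,\qquad 2\langle B,\Delta\rangle=\operatorname{tr}((P_1+P_2)[B,\Sigma])$$
shows that it equals $w(\operatorname{tr}\Sigma^2+g(P_1,P_2))$. In a NO instance, therefore,
$$-\Phi(V)\le\theta^2w(91/6+g_0)k+o(\theta^2)k.$$

In a YES instance, take $P$ from Lemma 5. Let $\mathbf x_i=\mathbf y_i$ run through eigenbases of the compressions of $\Sigma$ to the range and kernel of $P$. Select the first alternative on the range and the second on the kernel, with $s_i$ as specified after (8). The alternatives now sum to exactly (9) with $P_1=P_2=P$, so
$$-\Phi(V)\ge\theta^2w(91/6+g_1)k-o(\theta^2)k.$$
The claim follows with $\mu=w(g_1-g_0)/2$. ∎

It remains to return from $\mathcal D$ to the original set $\mathcal S$. This costs only a lower order term.

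**Lemma 7.** *Let $k>2K$, and let $(C,H)$ be $\mathcal D$-feasible with all $\|\mathbf h_i\|_2=O(1)$ and $\|Z-CH\|_F=O(\sqrt k)$. Suppose every view has a spare row in which both $Z$ and $C$ vanish. Then some $\mathcal S$-feasible pair with $k$ columns has objective larger by at most $O(\sqrt k)$.*

(See Appendix C for the proof.) We can now state the main result.

**Theorem 8.** *Fix $K$, a nonempty compact set $\mathcal S\subset\mathbb R_+^K$, and $\alpha>0$.*

1. *If $\mathcal S$ is separable, problem (1) is solved by at most $K$ singular value decompositions.*
2. *Otherwise there is $\epsilon_0>0$ such that, given rational $Z$ and an integer $k$, it is NP-hard to approximate $F_{\mathcal S}(Z,k)$ within a factor $1+\epsilon_0$.*

*The second statement holds even when $t=2k$, every view has $2k+1$ features, and $Z$ has $O(k)$ nonzero entries from a fixed finite set.*

*Proof.* Part 1 is Proposition 1. For part 2, scaling both $Z$ and $\alpha$ by $r$ multiplies $F_{\mathcal S}$ by $r^2$. We may therefore choose $\alpha$ to be a small constant and rescale afterwards.

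Take $\psi$ and $\boldsymbol\lambda$ from Proposition 4, and $M$ from Proposition 6. Let $W$ have views $W_j=\lambda_j(\Pi)^{1/2}$, each extended by one zero row. Then $W'W=I_{2k}$. Set
$$Z=W(I+\alpha M),\qquad z_0=\tfrac12\|Z\|_F^2-\tfrac k2.$$
For any $H$ there is a $2k\times k$ isometry $V$ with $H=HVV'$. Orthogonality splits the objective in (1) as
$$z_0-\alpha\operatorname{tr}(V'MV)+O(\alpha^2k)+\Big[\tfrac12\|ZV-CHV\|_F^2+\alpha\|HV\|_{2,1}\Big]. \tag{10}$$
We have $\|ZV-WV\|_F=O(\alpha\sqrt k)$. Replacing $ZV$ by $WV$ thus changes the bracket by $O(\alpha^{3/2}k)$ whenever either version of the bracket is $O(\alpha k)$.

Rotate $V$ so that $V'\Pi V=\operatorname{diag}(\mathbf s)$. Because $\lambda_j$ is affine, $(W_jV)'(W_jV)=\lambda_j(\operatorname{diag}(\mathbf s))$. Hence $W_jV=O_jQ_j$ for an isometry $O_j$ whose spare row is zero. Applying $O_j$ or $O_j'$ to each view of $C$ preserves $\mathcal D$-feasibility. It transfers factorizations between $Q(\mathbf s)$ and $WV$ without increasing the objective.

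Consider a NO instance. Either the bracket in (10) exceeds $\alpha\sum_i\psi(s_i)$, or it is $O(\alpha k)$ and we may make the replacement and apply Proposition 4(a). In both cases Proposition 6 gives
$$F_{\mathcal S}(Z,k)\ge z_0+\alpha(\tau+\mu\theta^2)k-O(\alpha^{5/4}k).$$
In a YES instance, use the $V$ of Proposition 6, then Proposition 4(b) with $\rho=O(\theta^2)$, and then Lemma 7. This gives
$$F_{\mathcal S}(Z,k)\le z_0+\alpha(\tau+o(\theta^2))k+O(\alpha^{3/2}k)+O(\sqrt k).$$

Fix $\theta$ sufficiently small, and then $\alpha$ sufficiently small. For all sufficiently large $k$, the two bounds differ by at least $\frac12\alpha\mu\theta^2k$. Smaller graphs can be decided directly. Since $F_{\mathcal S}(Z,k)\le\frac12\|Z\|_F^2=O(k)$, this is a constant multiplicative gap.

Finally, the rescaled $Z$ has $O(k)$ nonzero entries from a finite set of reals independent of the graph. Replace these by fixed rationals within distance $\xi$. The residual at an optimum is $O(\sqrt k)$, so the optimal value changes by $O(\xi k)$. The thresholds can be computed to the same accuracy. A small constant $\xi$ preserves the gap. The reduction stores only finitely many rational constants, so no computability assumption on $\mathcal S$ is needed. ∎

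## 5 Comparisons

We now apply Theorem 8 to several models and relate it to earlier hardness results.

**Separate view bounds.** The set $[0,\beta^2]\times[0,\gamma^2]$ of [1] has uneven cost for all $\beta,\gamma>0$. So does exact normalization, $\mathcal S=\{(\beta^2,\gamma^2)\}$. Leaving the dimension free is therefore essential to the global solution in [1]. White et al. observe that alternating descent can stop at poor local minima. For a prescribed dimension, Theorem 8 rules out any polynomial time replacement with a global guarantee, unless P = NP.

**Other ways of combining views.** For $K\ge2$, consider a bound on the $\ell_r$ norm or quasi-norm of $(\|\mathbf c^1\|_2,\dots,\|\mathbf c^K\|_2)$, where $0<r\le\infty$. Training is hard for every $r\ne2$. This includes the sparsity-inducing choice $r=1$, in the spirit of [4].

**Shared and private factors.** Analogues within (1) of the models in [5, 6] give the other two cases of Lemma 2. Suppose shared factors lie in a Euclidean ball. Allowing private factors any larger radius creates a discount. Allowing factors on views $\{1,2\}$ or $\{2,3\}$ only, with a common radius, creates an overlap. Both problems are hard, although each type of factor alone is handled by PCA.

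**Single-view learning.** If the feasible columns contain a Euclidean ball of radius $r$ and lie in one of radius $R$, then single-view learning with radius $r$ gives an $R/r$ approximation. To see this, scale an optimal $C$ by $r/R$ and its $H$ by $R/r$. For [1] with $\beta=\gamma$, the ratio is $\sqrt2$. Hence the constant factor in Theorem 8 cannot in general be replaced by a growing one.

**Earlier hardness results.** Low rank approximation is NP-hard with entrywise weights [11] or robust losses [12, 13], and sparse PCA has no approximation scheme unless P = NP [14]. Structured factorization norms are also typically hard to compute [8]. These results change the loss or impose structure on a growing number of individual coordinates. Here the loss is the Frobenius loss, and the constraint sees only a fixed number of Euclidean norms.

Closest to Proposition 6 are the NP-hardness of quadratic optimization over the Grassmannian [15] and the inapproximability of the noncommutative Grothendieck problem [16]. Both take a general quadratic or bilinear form on matrices as input. In Proposition 6 the nonlinear term is fixed in advance, and the graph enters only through the linear term $\operatorname{tr}(MVV')$.

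## 6 Conclusion

We classified the compact constraints on view norms for which regularized subspace learning is tractable at a prescribed dimension. Unless P = NP, they are exactly those that reduce to PCA on disjoint groups of views. The result concerns worst-case data and growing $k$, and we have not optimized the gap $\epsilon_0$. The best approximation ratio for separate view bounds remains open, as does the corresponding classification when each view is whitened in advance.

# Supplementary Material

## A Proof of Lemma 3

We construct a positive, concave, nonconstant Lipschitz function $\varphi\le f$ with the required contacts, and set $\psi=\sqrt\varphi$. Then $\psi$ is concave and Lipschitz. It is not affine, since the square of a nonconstant affine function is strictly convex.

Suppose first that $f$ is convex. Choose an interior point $r_0$ at which it has a nonzero derivative, and let $\varphi$ be the tangent line there. For small $x>0$, restrict to the interval at whose endpoints $\varphi$ equals $\varphi(r_0)e^{\pm x}$. After rescaling, affinity gives $\varphi(s_*)=\psi(0)\psi(1)$. This is the value at the point of tangency, so that point is $s_*$ and case 2 holds.

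Suppose now that $f$ is not convex. For some chord $\ell$, the function $u=f-\ell$ is positive at a point $r_0$ between the ends of the chord. A Lipschitz function maps the set where its derivative is zero or undefined to a null set. We can therefore choose $y\in(0,u(r_0))$ so that $u$ has a nonzero derivative at every point of $u^{-1}(y)$.

Restrict to the closure of the component of $\{u>y\}$ containing $r_0$, rescale, and absorb $y$ into $\ell$. Now $f=\ell+u$, where $\ell$ is positive and affine, $u(0)=u(1)=0$, and $u>0$ on $(0,1)$. The slope $b$ of $u$ at $0$ is positive, and its slope at $1$ is negative.

Define
$$m(r)=\sup_{0<s\le r}|u(s)/s-b|,\qquad u_0(s)=bs-\int_0^{2s}m(r)\,dr\quad(0\le s\le\tfrac12).$$
The function $m$ is bounded and nondecreasing, and tends to zero at zero. Hence $u_0$ is concave and Lipschitz, has slope $b$ at zero, and satisfies $u_0(s)\le bs-sm(s)\le u(s)$. Construct $u_1$ near $1$ in the same way.

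Choose $\xi\in(0,\frac12)$ so that $u_0$ strictly increases on $[0,\xi]$ and $u_1$ strictly decreases on $[1-\xi,1]$. Choose $h>0$ smaller than $u_0(\xi)$, $u_1(1-\xi)$ and $\min_{[\xi,1-\xi]}u$. On the three successive intervals, let $\tilde u$ equal $\min(u_0,h)$, $h$ and $\min(u_1,h)$. Then $\tilde u$ is concave and non-affine, satisfies $0\le\tilde u\le u$, and has the endpoint slopes of $u$. Thus $\varphi=\ell+\tilde u$ gives case 1. ∎

## B Proof of Lemma 5

We use one result on expanders, a consequence of Selberg's theorem [17, §4.4]. The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$, with generators $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]^{\pm1}$ and $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\pm1}$, have a spectral gap bounded below uniformly in the prime $p$. Equivalently, in any orthogonal representation, a vector moved by at most $e$ by each generator lies within $O(e)$ of an invariant vector. Applying this to conjugation of matrices is the idea behind the quantum expanders of [18].

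Distances below are in the Frobenius norm. We also use the fact that, for symmetric $Y$, the reflection $\operatorname{sign}(Y)$ is a nearest orthogonal matrix to $Y$, where $\operatorname{sign}(0)=1$.

### B.1 Three matrices that force a cut

Choose a power of two $h$ with $v<h\le2v$, and a prime $p$ with $h<p<2h$. Put $q=p+1$ and $d=vq$. The two generators permute the $q$ points of the projective line. Let $U_1,U_2$ be $I_v$ tensored with these permutation matrices.

Give each vertex a distinct nonconstant row of the Sylvester–Hadamard matrix of order $h$, padded with ones to length $q$. Let $U_3$ be the $d\times d$ diagonal matrix formed from these sign vectors. All three matrices commute with every matrix $\operatorname{diag}(\mathbf z)\otimes I_q$.

*Claim. If a reflection $R$ satisfies $\|[R,U_l]\|_F\le e$ for $l=1,2,3$, then it is within $O(e)$ of $\operatorname{diag}(\mathbf x)\otimes I_q$ for some $\mathbf x\in\{\pm1\}^v$.*

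By expansion, $R$ is within $O(e)$ of a matrix $\bar R$ invariant under conjugation by the group. In particular, $\|[\bar R,U_3]\|_F=O(e)$. The action on the projective line is doubly transitive, so each $q\times q$ block of $\bar R$ is constant on its diagonal and constant off its diagonal.

The commutator with $U_3$ doubles, up to sign, each entry whose row and column signs differ. In every block this happens at no fewer than $h(h-1)/2\ge q(q-1)/12$ off-diagonal positions. In a block belonging to two distinct vertices, it also happens at $h/2\ge q/4$ diagonal positions. Consequently,
$$\|[\bar R,U_3]\|_F^2\ge\tfrac13\|\bar R-\operatorname{diag}(\mathbf z)\otimes I_q\|_F^2,$$
where $\operatorname{diag}(\mathbf z)\otimes I_q$ is the diagonal part of $\bar R$. Thus $R$ is within $O(e)$ of this diagonal matrix. Replacing $\mathbf z$ by its signs at most doubles the distance, which proves the claim.

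### B.2 Block diagonal reflections

Let $G$ be the adjacency matrix of the graph tensored with $I_q$, and put $k=6d$. For an integer $\omega$ to be fixed, define
$$U=\begin{bmatrix}I&I&I\\I&U_1&U_2\\I&U_3&I\end{bmatrix},\qquad N=\begin{bmatrix}0&G&0\\-G&0&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}N&\omega U\\-\omega U'&0\end{bmatrix}.$$
For a reflection $R=\operatorname{diag}(X_1,X_2,X_3,Y_1,Y_2,Y_3)$ with $d\times d$ blocks, put $B_R=\frac12(B-RBR)$. The parallelogram law gives
$$2\|B_R\|_F^2=36\omega^2d-\omega^2e^2+\|X_1G-GX_2\|_F^2, \tag{11}$$
where
$$e^2=\sum_{a,b=1}^3\|X_aU_{ab}+U_{ab}Y_b\|_F^2.$$
For $X=\operatorname{diag}(\mathbf x)\otimes I_q$ with $\mathbf x\in\{\pm1\}^v$, we have $\|[X,G]\|_F^2=8q\operatorname{cut}(\mathbf x)$.

In a YES instance, take a maximum cut and set $R=\operatorname{diag}(X,X,X,-X,-X,-X)$. This reflection has trace zero and $e=0$, so
$$\|B_R\|_F^2\ge(18\omega^2+4\kappa_1)d.$$

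In a NO instance, consider any block diagonal reflection $R$. The identity blocks in the first row and column of $U$ put every $X_a$ within $O(e)$ of $X_1$, and every $Y_b$ within $O(e)$ of $-X_1$. The other blocks then give $\|[X_1,U_l]\|_F=O(e)$. By the claim, $X_1$ and $X_2$ are both within $O(e)$ of one cut matrix $X$. Since $\|G\|_{\rm sp}\le3$,
$$\|X_1G-GX_2\|_F^2\le8\kappa_0d+O(e\sqrt d),$$
with a constant independent of $\omega$. Maximizing the resulting bound in (11) over $e$ yields
$$\|B_R\|_F^2\le\big(18\omega^2+4\kappa_0+O(\omega^{-2})\big)d.$$

Fix $\omega$ sufficiently large. We obtain constants $m_1>m_0>0$ such that the YES reflection has $\|B_R\|_F^2\ge m_1k$, while every block diagonal reflection in a NO instance has $\|B_R\|_F^2\le m_0k$.

### B.3 Arbitrary projectors

Given projectors $P_1,P_2$, put $R_i=2P_i-I$. Then $\Delta=\frac12(R_1\Sigma-\Sigma R_2)$ satisfies $R_1\Delta R_2=-\Delta$. With $\bar B=\frac12(B-R_1BR_2)$, it follows that $\langle B,\Delta\rangle=\langle\bar B,\Delta\rangle$. Hence
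$$g(P_1,P_2)=\varepsilon^2\|\bar B\|_F^2-\|\Delta-\varepsilon\bar B\|_F^2. \tag{12}$$

Consider a NO instance, and suppose $g\ge0$. By (6), $\|\Delta\|_F\le2\varepsilon\|B\|_F=O(\varepsilon\sqrt k)$. Since $[P_1,\Sigma^2]=\Delta\Sigma-\Sigma\Delta'$, the off-diagonal blocks of $R_1$ have norm $O(\varepsilon\sqrt k)$. The sign of its block diagonal part is therefore a block diagonal reflection $R$ within $O(\varepsilon\sqrt k)$ of $R_1$. The matrix $R_2=\Sigma^{-1}(R_1\Sigma-2\Delta)$ is also within $O(\varepsilon\sqrt k)$ of $R$. By (12),
$$g(P_1,P_2)\le\varepsilon^2(m_0+O(\varepsilon))k.$$
This bound holds trivially when $g<0$.

In a YES instance, take the reflection $R$ of B.2. Define a matrix $A$ with blocks $A_{ab}=(B_R)_{ab}/(b-a)$ for $a\ne b$, and with zero diagonal blocks. It is symmetric, anticommutes with $R$, and has bounded spectral norm. It also satisfies $[A,\Sigma]=B_R$, because the diagonal blocks of $B_R$ vanish. For small $\varepsilon$, the matrix
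$$R_\varepsilon=R(I-4\varepsilon^2A^2)^{1/2}+2\varepsilon A$$
is a reflection. Its trace is an integer depending continuously on $\varepsilon$, so it is zero. Thus $P=(I+R_\varepsilon)/2$ has rank $k/2$, and $[P,\Sigma]=\varepsilon B_R+O(\varepsilon^2)$ in spectral norm. Since $\langle B,B_R\rangle=\|B_R\|_F^2$, equation (6) gives
$$g(P,P)\ge\varepsilon^2(m_1-O(\varepsilon))k.$$
A sufficiently small constant $\varepsilon$ separates the two bounds. ∎

## C Proof of Lemma 7

Delete $2K$ of the terms $\mathbf c_i\mathbf h_i'$. This changes the product by $O(1)$ in Frobenius norm, and increases the objective by $O(\sqrt k)$.

For each remaining column, choose $\mathbf q_i\in\mathcal S$ with $\mathbf q_i\ge\mathbf p(\mathbf c_i)$. Put $\pm\sqrt{q_{ij}-p_j(\mathbf c_i)}$ in its spare coordinate in view $j$, using independent uniform signs. Its profile becomes exactly $\mathbf q_i$. Only the spare rows $\mathbf r_j'$ of the product change, and $\mathbb E\sum_j\|\mathbf r_j\|_2^2=O(k)$. Fix signs for which every $\|\mathbf r_j\|_2=O(\sqrt k)$.

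If $\mathbf r_j\ne0$, some $\mathbf q\in\mathcal S$ has $q_j>0$, and we may choose it depending only on $\mathcal S$ and $j$. Take two columns of profile $\mathbf q$ that agree outside view $j$. Within view $j$, let them equal $+\sqrt{q_j}$ and $-\sqrt{q_j}$ times the spare unit vector. Give them the rows $-\mathbf r_j'/(2\sqrt{q_j})$ and $+\mathbf r_j'/(2\sqrt{q_j})$, respectively. Together they cancel $\mathbf r_j'$, change nothing else, and add $O(\sqrt k)$ to the penalty.

At most $2K$ columns are added in this way. Any remaining slots are filled by feasible columns with zero rows. ∎
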